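# A Short Proof That Approximate Consistency of Pairwise Statistics Is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kilian and Naor proved that, for some constant $\epsilon>0$, it is NP-hard to tell a consistent table of all pairwise statistics of Boolean variables from a table that every distribution misses by more than $\epsilon$ in some entry. Their proof combines the PCP theorem with zero-knowledge PCPs built from Barrington's theorem and randomizing tableaux.

We give a one-page reduction from gap 3-coloring that proves the same theorem and its weighted version. Its only hiding device is to write each color as a sum of two random trits, as in a known two-prover protocol. The PCP theorem is the only result assumed. Starting instead from a published bound for 3-coloring, the reduction works for every $\epsilon<1/1581$.

We also give a short proof, without the PCP theorem, of the hardness results of Kilian and Naor for probability intervals and implied correlations.

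## 1 Introduction

### 1.1 Checking pairwise statistics

Suppose a table reports the joint distribution of every pair in a collection of Boolean variables. Could all of its entries come from one distribution? Entries are usually rounded or estimated, so we might ask only for a test that accepts correct tables and rejects those that are wrong by a fixed margin.

Kilian and Naor [14] showed that even this is NP-hard. They asked for a more elementary argument and remarked that their margin is very small. We replace everything in their proof after the PCP theorem by a direct reduction.

### 1.2 Previous work

Exact consistency is membership in the correlation polytope, which Pitowsky [17] proved NP-complete. See also Koller and Megiddo [15] and, for recent results on related exact problems, Caprara et al. [7]. These results do not give a constant margin.

The proof in [14] starts from the zero-knowledge PCPs of Dwork et al. [10], which apply randomizing tableaux and Barrington's theorem [6] on top of the PCP theorem. It reduces the verifier to three queried bits and then to two. The probabilities produced by the simulator become the table. Later zero-knowledge PCPs, such as [13], hide much more and use heavier tools.

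Kilian and Naor also give short arguments for weaker statements: exact consistency, and approximate consistency of partial tables on triples of bits or pairs of trits. We know of no earlier short proof with a constant margin, Boolean variables and all pairs specified.

### 1.3 Approximate consistency, intervals and correlations

We use the notions of [14].

**Definition 1** A *2-simple constraint* has the form $\Pr[Z=b\wedge Z'=b']=p$, where $Z,Z'$ are Boolean variables and $b,b'\in\{0,1\}$. If a set $S$ of constraints assigns a probability to an event $A$, we call that probability $S(A)$ and write $A\in S$. The set is *complete* if it contains all four constraints for every two distinct variables.

**Definition 2** For a probability measure $\mathcal P$ and $A\in S$, put $\mathrm{err}_{\mathcal P}(A)=|\mathcal P(A)-S(A)|$.

- $S$ is *consistent* if some $\mathcal P$ makes every error zero.
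- $S$ is *$\epsilon$-inconsistent* if $\max_{A\in S}\mathrm{err}_{\mathcal P}(A)>\epsilon$ for every $\mathcal P$.
- Given nonnegative weights $\omega(A)$ summing to 1, $S$ is *$\epsilon$-inconsistent weighted by $\omega$* if $\sum_{A\in S}\omega(A)\,\mathrm{err}_{\mathcal P}(A)>\epsilon$ for every $\mathcal P$.

The first four theorems below are those of [14], with the same numbers. The first is the main one.

**Theorem 1** There is a constant $\epsilon>0$ such that, given a complete set $S$ of 2-simple constraints on Boolean variables, it is NP-hard to distinguish whether $S$ is consistent or $\epsilon$-inconsistent.

**Theorem 2** The same holds when weights $\omega$ are part of the input and inconsistency is weighted by $\omega$.

The other two concern consistent sets that are not complete. As in [14], let
$$\mathrm{Corr}(B_1,B_2)=\frac{\Pr[B_1\wedge B_2]}{\Pr[B_1]\Pr[B_2]}-1 .$$

**Theorem 3** Given a consistent set of 2-simple constraints and two of its Boolean variables $B_1,B_2$, it is NP-hard to distinguish whether the set of possible values of $\Pr[B_1\wedge B_2]$ is $[0,\frac12]$ or $\{0\}$.

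**Theorem 4** In the same setting, with $B_1,B_2$ constrained to be unbiased, it is NP-hard to distinguish whether the set of possible values of $\mathrm{Corr}(B_1,B_2)$ is $[-1,1]$ or $\{-1\}$.

All our reductions are deterministic and many-one.

### 1.4 Techniques used

Like [14], we assume the PCP theorem.

**PCP theorem [3, 4]** For some $\gamma>0$, it is NP-hard to distinguish satisfiable 3CNF formulas from those in which every assignment falsifies at least a $\gamma$ fraction of the clauses.

We use it through a standard consequence. A *weighted graph* is a simple graph $G=(V,E)$ with positive rational edge weights $\mu(e)$ summing to 1. Let $\mathrm{unsat}(G)$ be the least total weight of monochromatic edges over all maps $V\to\mathbb Z_3$.

**Proposition 1** (see Petrank [16]) For some $\delta>0$, it is NP-hard to distinguish 3-colorable weighted graphs from those with $\mathrm{unsat}(G)\ge\delta$.

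Section 3 recalls the textbook derivation. Our reduction gives Theorems 1 and 2 for every $\epsilon<\delta/93$. Austrin, O'Donnell, Tan and Wright [5, Theorem 1.1] prove Proposition 1 for every $\delta<1/17$, so every $\epsilon<1/1581$ works. Their result is needed only for this number.

The reduction uses three existing ideas.

- Taking the statistics of a zero-knowledge proof as the constraints is the plan of [14].
- Permuting the colors at random is due to Goldreich, Micali and Wigderson [12]. Splitting each color into two trits, and opening one trit at each end of an edge, is the two-prover protocol of Alikhani et al. [1], which simplifies that of Crépeau et al. [8]. Lemma 5 is essentially its zero-knowledge property.
- Identity (1) below is a form of the classical triangle inequality for cuts [9].

Our contribution is to observe that these ideas together suffice, with no tableaux, branching programs or query reduction.

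### 1.5 Intuition

Permute a proper coloring $c$ at random. The colors at the ends of an edge then have a known distribution. The colors of two nonadjacent vertices do not, so we cannot yet fill in a complete table.

Now write $c=x+y$ with $x$ uniformly random. Let each variable read either $x$ or $y$, at one vertex or along one edge. Two variables learn a color only at a vertex that both read. They therefore learn at most the colors of one edge, and all pairwise statistics are known.

The test $x_u+y_u\ne x_v+y_v$ involves both $x$ and $y$, but no variable has to store its outcome. Each way of failing it is already an event on two variables.

**Outline of the paper**

Section 2 proves Theorems 1 and 2 from Proposition 1, and Section 3 proves Proposition 1. The rest is supplementary. Section 4 proves Theorems 3 and 4. Section 5 shows that any proof of Theorem 1 also yields a PCP-type inapproximability result.

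## 2 Shared colorings and consistency checking

### 2.1 The constraints

Let $G=(V,E)$ be a weighted graph, and fix an order on the two ends of each edge. We write $[\,\cdot\,]$ for the indicator of a statement. The *encoding* of a pair $x,y\in\mathbb Z_3^V$ consists of the bits
$$X_{v,a}=[x_v=a],\qquad X_{e,a,b}=[x_u=a\wedge x_v=b],$$
$$Y_{v,a}=[y_v=a],\qquad Y_{e,a,b}=[y_u=a\wedge y_v=b],$$
for all vertices $v$, edges $e=uv$ and $a,b\in\mathbb Z_3$. These are our Boolean variables.

**Definition 3** The set $S_G$ prescribes for every two distinct variables the joint distribution they have when $x$ and $y$ are uniform and independent, with one exception. For a pair $X_{e,a,b},\,Y_{e,a',b'}$ on the same edge $e=uv$, we condition on $x_u+y_u\ne x_v+y_v$.

Thus $S_G$ is complete. Two variables read at most four trits, so each probability is found by enumerating at most 81 cases.

### 2.2 Analysis of the reduction

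**Lemma 5** If $G$ is 3-colorable, then $S_G$ is consistent.

**Proof:** Obtain $c$ from a proper coloring by a uniformly random permutation of the colors. Choose $x$ uniformly and independently of $c$, put $y=c-x$, and encode $(x,y)$.

Fix two variables, and let $W$ be the set of vertices $w$ for which they read both $x_w$ and $y_w$. Given $c$, the pairs $(x_v,y_v)$ are independent, and each single trit is uniform. Hence the trits read outside $W$ are uniform, independent of each other, and independent of those at $W$.

If $W=\{w\}$, then $(x_w,y_w)$ is uniform because $c_w$ is. So when $|W|\le1$, all the trits read are uniform and independent, as $S_G$ prescribes.

Otherwise the two variables are an exceptional pair on an edge $uv$. The pair $(c_u,c_v)$ is uniform among the six unequal pairs. So $(x_u,y_u,x_v,y_v)$ is uniform subject to $x_u+y_u\ne x_v+y_v$, again as prescribed. $\square$

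**Lemma 6** One can compute in polynomial time weights $\omega$, summing to 1, such that every measure $\mathcal P$ satisfies
$$\sum_{A\in S_G}\omega(A)\,\mathrm{err}_{\mathcal P}(A)\ \ge\ \frac{\mathrm{unsat}(G)}{93}.$$

**Proof:** Three bits arranged in a cycle step from 1 to 0 exactly once, unless they are all equal. That is,
$$[L_1=L_2=L_3]=1-[L_1\wedge\neg L_2]-[L_2\wedge\neg L_3]-[L_3\wedge\neg L_1].\tag{1}$$

Fix an edge $e=uv$. We consider two kinds of *faults* at $e$.

1. One of the eleven triples
$$(X_{u,0},X_{u,1},X_{u,2}),\qquad (X_{v,0},X_{v,1},X_{v,2}),\qquad (X_{u,a},X_{v,b},\neg X_{e,a,b})\quad(a,b\in\mathbb Z_3),$$
or one of the corresponding eleven triples for $Y$, has three equal entries.
2. One of the 27 events $X_{e,a,b}\wedge Y_{e,a',b'}$ with $a+a'=b+b'$ occurs.

No triple has three equal entries in an encoding, and no triple contains an exceptional pair. Averaging (1) over uniform $x,y$ therefore shows that the three events $A$ on its right side have $\sum S_G(A)=1$. Averaging (1) over $\mathcal P$ now shows that the triple has equal entries with probability
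$$\sum\bigl(S_G(A)-\mathcal P(A)\bigr)\le\sum\mathrm{err}_{\mathcal P}(A).$$
An event $A$ of the second kind has $S_G(A)=0$, so its probability is $\mathrm{err}_{\mathcal P}(A)$. We thus have a list $\mathcal L_e$ of $22\cdot3+27=93$ events with
$$\mathcal P(\text{some fault at }e)\le\sum_{A\in\mathcal L_e}\mathrm{err}_{\mathcal P}(A).\tag{2}$$

Next take an arbitrary assignment to the variables. For each vertex $v$, let $x_v$ be the first $a$ with $X_{v,a}=1$, or 0 if there is none. Define $y_v$ in the same way, and color $v$ with $x_v+y_v$.

Suppose there is no fault at $e=uv$. The first two triples give $X_{u,x_u}=X_{v,x_v}=1$. The triple with $(a,b)=(x_u,x_v)$ then gives $X_{e,x_u,x_v}=1$. Likewise $Y_{e,y_u,y_v}=1$. Since there is no fault of the second kind, $x_u+y_u\ne x_v+y_v$.

So every monochromatic edge has a fault. In every assignment, then, the edges with a fault have total weight at least $\mathrm{unsat}(G)$. Averaging over $\mathcal P$ and using (2),
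$$\mathrm{unsat}(G)\le\sum_{e}\mu(e)\sum_{A\in\mathcal L_e}\mathrm{err}_{\mathcal P}(A).$$
Let $\omega$ be the distribution of $A$ when $e$ is drawn from $\mu$ and $A$ is drawn uniformly from $\mathcal L_e$. The right side is then $93\sum_A\omega(A)\,\mathrm{err}_{\mathcal P}(A)$. $\square$

**Proof of Theorems 1 and 2:** Take $\delta$ from Proposition 1 and any $0<\epsilon<\delta/93$. If $G$ is 3-colorable, $S_G$ is consistent by Lemma 5. If $\mathrm{unsat}(G)\ge\delta$, then $S_G$ is $\epsilon$-inconsistent weighted by $\omega$, by Lemma 6. It is then also $\epsilon$-inconsistent, since a maximum is at least an average. $\square$

**Remark:** One may also list every other event on two variables, such as $Z\vee Z'$ or $Z$ alone, with the probability that Definition 3 gives it. Lemma 5 matches entire joint distributions, and Lemma 6 ignores the added events. So the theorems also hold for such tables.

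## 3 Gap 3-coloring

We prove Proposition 1 by the usual reduction from satisfiability, which goes back to [11].

A *gate* on vertices $p,q$ is a new triangle $\{p',q',o\}$ together with the edges $pp'$ and $qq'$. Its *output* is $o$. If $p$ and $q$ have the same color, a proper coloring of the gate must give $o$ that color. For any colors of $p$ and $q$, the gate can be properly colored so that $o$ copies whichever of the two we choose.

Given a CNF formula $\varphi$, build $G_\varphi$ from a triangle $\{T,F,N\}$ and a triangle $\{z,\neg z,N\}$ for each variable $z$. For each clause, combine its literals by a chain of gates and join the last output to $F$. (For a one-literal clause, join the literal to $F$.) Let $H_C$ consist of the first triangle, the triangles of the variables of the clause $C$, and the edges added for $C$.

For any coloring, call a variable *true* if it has the color of $T$. Two facts follow.

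- **(a)** Every satisfying assignment arises from a proper coloring. Color true literals like $T$ and false ones like $F$, and in each clause pass the color of a true literal to the last output.
- **(b)** If $H_C$ is properly colored, then $C$ is true. Otherwise all its literals have the color of $F$. So does the last output, which is adjacent to $F$.

For a 3CNF formula, $H_C$ has at most $3+9+10+1=23$ edges. Define $\mu$ by choosing a uniform clause $C$ and then a uniform edge of $H_C$. If $\varphi$ is satisfiable, $G_\varphi$ is 3-colorable by (a). If every assignment falsifies at least a $\gamma$ fraction of the clauses, then $\mathrm{unsat}(G_\varphi)\ge\gamma/23$ by (b). The PCP theorem now gives Proposition 1. $\square$

## 4 On probability intervals and implied correlations

We prove Theorems 3 and 4. As in [14], take a 3CNF formula $\varphi$ and add one new variable $z$ to all its clauses, obtaining $\psi$. By (a) and (b), $G_\psi$ always has a proper coloring with $z$ true. It has one with $z$ false exactly when $\varphi$ is satisfiable.

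Encode a coloring $c$, with colors $0<1<2$, by the bits
$$Z_{v,a}=[c_v=a],\qquad B_1=[c_F<c_T],\qquad B_2=[c_z<c_{\neg z}].$$
Whenever two of these bits read only the ends of one edge, let $S$ prescribe their joint distribution under a uniformly random proper coloring of that edge. If several edges qualify, both bits read a single vertex and the prescriptions agree. Randomly permuting the colors of any proper coloring satisfies $S$, so $S$ is consistent.

Conversely, let $\mathcal P$ satisfy $S$. For each $v$, the three events $Z_{v,a}$ have probability $\frac13$ each, and their pairwise intersections have probability zero. So almost surely they define a coloring. It is proper, because $Z_{u,a}\wedge Z_{v,a}$ has probability zero for each edge $uv$.

Of two distinct colors, at least one is 0 or 2, and that one alone decides which is smaller. Hence constraints such as $\Pr[Z_{F,0}\wedge\neg B_1]=0$ force $B_1$ and $B_2$ to take their intended values.

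In a proper coloring $\{c_z,c_{\neg z}\}=\{c_F,c_T\}$, so $B_1=B_2$ exactly when $z$ is false. The constraints make both bits unbiased. Therefore
$$\Pr[B_1\wedge B_2]=\tfrac12\Pr[z\text{ is false}],\qquad \mathrm{Corr}(B_1,B_2)=2\Pr[z\text{ is false}]-1 .$$
If $\varphi$ is unsatisfiable, $\Pr[z\text{ is false}]$ must be 0. Otherwise, mixing the two kinds of coloring gives it any value in $[0,1]$. $\square$

## 5 On the role of the PCP theorem

Theorem 1 itself implies that weighted Boolean Max-2CSP has no approximation scheme unless $P=NP$. We know no proof of that fact that avoids PCPs. The implication is a routine use of multiplicative weights [2].

**Proposition 2** Suppose that for every fixed $\eta>0$ there is a polynomial-time algorithm with the following guarantee. Given two-variable Boolean predicates with nonnegative weights summing to 1, it finds an assignment whose satisfied weight is within $\eta$ of the maximum. Then the problem of Theorem 1 is solvable in polynomial time for every fixed $\epsilon>0$.

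**Proof:** Fix a rational $0<\eta\le\min(\epsilon,1)/3$. For each $A\in S$ add the constraint $\Pr[\neg A]=1-S(A)$, and let $m$ be the resulting number of events. For an assignment $\sigma$, put $g(A,\sigma)=[\sigma\in A]-S(A)$.

Start with all $w(A)=1$. In round $t=1,\dots,R$, where $R=\lceil\eta^{-2}\ln m\rceil$, run the algorithm with weights proportional to $w$ to get $\sigma_t$. Then multiply each $w(A)$ by $1-\eta\,g(A,\sigma_t)$. Accept if the uniform distribution on $\sigma_1,\dots,\sigma_R$ has all errors at most $3\eta$. An $\epsilon$-inconsistent set is never accepted.

If $S$ is consistent, then $\sum_A w(A)g(A,\sigma)$ has mean zero under a satisfying measure. Hence $\sum_A w(A)g(A,\sigma_t)\ge-\eta\sum_A w(A)$, and each round multiplies the total weight by at most $1+\eta^2$. Since $1-s\ge e^{-s-s^2}$ for $|s|\le\frac12$, the final weights satisfy
$$\exp\Bigl(-\eta\sum_t g(A,\sigma_t)-\eta^2R\Bigr)\le w(A)\le m\,e^{\eta^2R}.$$
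So $\frac1R\sum_t g(A,\sigma_t)\ge-3\eta$ for every $A$. The same bound for $\neg A$ gives the other direction, and we accept. $\square$

## 6 Open Questions

We have not tried to optimize the factor 93. What is the supremum of the $\epsilon$ for which Theorem 1 holds? Kilian and Naor also ask about the complexity of reasoning with the maximum entropy distribution that satisfies given constraints. We have not addressed that question.
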